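\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{axiom}{Axiom}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title{Measuring Polarization from a Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Condition H of Esteban and Ray asks that polarization rankings survive the cloning of every individual. When individuals are indivisible, as in the model of Crespo and Ravent\'os-Pujol, one can ask instead that rankings survive random sampling, on average. Among sums of effective antagonisms, with isolated individuals allowed to feel none, we show that this holds only when identification is a binomial coefficient. Axiom 1 then makes identification equal to the number of \emph{other} members of one's group. The two invariances conflict even without the additive form: no translation invariant index that responds continuously and monotonically to stretching satisfies both of them and Axiom 1. Finally, if identification is a non-integer power, every statistic of a fixed number of respondents fails, in expectation, to order some large societies whose polarization differs by any prescribed factor.
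\end{abstract}

\maketitle

\section*{Introduction}

Esteban and Ray \cite{ER} (ER) measure polarization by adding up the antagonism $\theta(\pi,d)$ that a member of a group of size $\pi$ feels toward someone at distance $d$. Their three axioms, as amended in \cite{KNS}, and an invariance requirement called Condition H lead to $\theta=\pi^\alpha d$ with $0<\alpha\le\alpha^*\approx1.6$. Crespo and Ravent\'os-Pujol \cite{CR} (CR) recently rebuilt the model with indivisible individuals. They found that Condition H alone is responsible for the form $\pi^\alpha f(d)$, and that the axioms admit every convex alienation function $f$.

Indivisibility raises a further question. A divisible population can be scaled up or down at will, and a random fraction of it is an exact miniature. A population of indivisible individuals can still be scaled up, by cloning, and this is what Condition H means in CR. It cannot in general be scaled down. What one can do is to draw a sample, and indices are routinely computed on samples. \emph{Which polarization indices rank samples, on average, as they rank the societies from which the samples are drawn?} We call this property Condition S. When it fails, repeating a survey and averaging the results can confirm the wrong ranking.\\

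We obtain three results. First, a sum of antagonisms satisfies Condition S exactly when
\[
\theta(\pi,d)=\binom{\pi-1}{k}f(d)
\]
for an integer $k\ge0$ (Theorem~\ref{thm:S}). Axiom 1, in the form given by CR, selects $k=1$. Axiom 2 makes $f$ convex, and Axiom 3 becomes redundant (Theorem~\ref{thm:main}). The outcome is $\theta=(\pi-1)f(d)$, with no sensitivity parameter left to choose. For this we allow an isolated individual to feel no antagonism, which ER and CR exclude. Under their convention, Condition S and Axiom 1 are incompatible.

Second, we drop the additive form. Consider any nontrivial index that responds continuously and monotonically when all characteristics are stretched by a common factor. If it satisfies Conditions H and S, it ranks societies of any sufficiently large size by a multilinear function of group sizes, in which identification plays no role (Theorem~\ref{thm:HS}). If it is also translation invariant, it violates Axiom 1 (Corollary~\ref{cor:impossible}). The Gini mean difference has both invariances, so this separates polarization from inequality.

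Third, we keep Condition H and let the researcher compute any statistic of $m$ respondents in place of the index. A statistic whose expectation orders societies correctly exists exactly when $\theta$ is a polynomial in $\pi$ of degree at most $m-2$ (Theorem~\ref{thm:survey}). For $\pi^\alpha f(d)$ with $\alpha$ not an integer, the ranking errors in large societies involve arbitrarily large ratios (Theorem~\ref{thm:ratio}). In the range $(0,\alpha^*]$, this again leaves only $\alpha=1$.\\

Linear identification has been reached before by other routes, including additional distributional axioms \cite{Geng}, discrete distances \cite{MRQ} and networks \cite{HO}. Our argument stays on the real line, adds no judgment about which shapes are more polarized, and leaves alienation free. Duclos, Esteban and Ray \cite{DER} develop large-sample inference for an index that has already been chosen, whereas here sampling is used to choose it.

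The statistical ingredients have a long history. Falling factorials give unbiased estimators \cite{Simpson,Hoeffding}, binomial moments of group sizes are invariant under sampling \cite{Rossi}, and only polynomial functionals can be estimated without bias from a fixed number of observations \cite{Halmos}. The sufficiency parts of Theorems~\ref{thm:S}, \ref{thm:HS} and \ref{thm:survey} are instances of these facts. Our contribution is necessity, under hypotheses that concern rankings only. The closest precedent for the third result is the gap between integer and non-integer orders in the sample complexity of R\'enyi entropy \cite{AOST}. We borrow the technique of matching power sums from that paper and from \cite{RRSS}.\\

Section~\ref{sec:model} sets out the model. Section~\ref{sec:S} characterizes Condition S, and Section~\ref{sec:axioms} adds the axioms one at a time. Section~\ref{sec:general} treats indices of arbitrary form and Section~\ref{sec:survey} treats arbitrary statistics. Section~\ref{sec:examples} gives numerical examples.

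\section{The Model with Indivisible Individuals}\label{sec:model}

\subsection{Societies, clones and samples}

We write $\N=\{0,1,\dots\}$ and $\N_{++}=\N\setminus\{0\}$. A \emph{society} is a pair $A=(\bm\pi,\bm y)$, where $y_1,\dots,y_n$ are distinct real numbers and $\pi_i\in\N$ individuals have characteristic $y_i$. Empty groups and the order of the groups are ignored. The size of $A$ is $|A|=\sum_i\pi_i\ge1$. A society with one group is \emph{unanimous}. We admit such societies because a sample may be unanimous. A \emph{polarization index} is a function $P$ from societies to $\R_+$ that vanishes on the unanimous ones.

For $\lambda\in\N_{++}$, the society $\lambda A=(\lambda\bm\pi,\bm y)$ is obtained by cloning. For $t>0$, the society $A^t=(\bm\pi,t\bm y)$ is obtained by stretching, and $A^0$ places all $|A|$ individuals at $0$.

\begin{definition}[Condition H, \cite{ER,CR}]
An index $P$ satisfies \emph{Condition H} if $P(A)\ge P(B)$ implies $P(\lambda A)\ge P(\lambda B)$ for every $\lambda\in\N_{++}$.
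\end{definition}

A \emph{statistic of $m$ respondents} is any real function $h$ on societies of size $m$. When $m$ individuals are drawn uniformly without replacement from a society $A$ of size $N>m$, its expected value is
\begin{equation}\label{eq:E}
E_mh(A)=\binom Nm^{-1}\sum_{|\bm c|=m}h(\bm c,\bm y)\prod_{i=1}^n\binom{\pi_i}{c_i},
\end{equation}
where $\bm c\in\N^n$ and $|\bm c|=\sum_ic_i$. Throughout, $m\ge2$.

\begin{definition}[Condition S]
An index $P$ satisfies \emph{Condition S at $m$} if, whenever $|A|=|B|>m$,
\[
P(A)\ge P(B)\iff E_mP(A)\ge E_mP(B).
\]
It satisfies \emph{Condition S} if this holds for at least one $m$.
\end{definition}

The condition does not ask for unbiasedness. It also compares only societies of equal size, so it is unaffected if $P$ is normalized by a positive function of the population.

\subsection{Indices induced by effective antagonism}

\begin{definition}\label{def:theta}
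An \emph{antagonism function} is a map $\theta:\N_{++}\times\R_+\to\R_+$ such that:
\begin{itemize}
\item $\theta(\pi,\cdot)$ is continuous and non-decreasing, with $\theta(\pi,0)=0$;
\item for each $d>0$ there is some $\pi$ with $\theta(\pi,d)>0$.
\end{itemize}
The index \emph{induced} by $\theta$ is
\[
P(\bm\pi,\bm y)=\sum_{i\ne j}\pi_i\pi_j\,\theta(\pi_i,|y_i-y_j|).
\]
An \emph{alienation function} is a continuous non-decreasing $f:\R_+\to\R_+$ that vanishes at $0$ and nowhere else.
\end{definition}

\begin{remark}
CR require in addition that $\theta$ be non-decreasing in $\pi$, and that $\theta(\pi,d)>0$ for all $\pi\ge1$ and $d>0$. Definition~\ref{def:theta} therefore covers all their indices. Within their class, Condition H is equivalent to $\theta=\pi^\alpha f(d)$ with $\alpha\ge0$ and $f$ an alienation function \cite[Theorem 2.1]{CR}.
\end{remark}

\section{Antagonism Functions Compatible with Condition S}\label{sec:S}

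Like Condition H, Condition S separates identification from alienation without help from any axiom. To prove this, we split an index into components that sampling shrinks by different factors. We then show that two nonzero components produce a reversal.

For $k\in\N$ and $f:\R_+\to\R$, let
\[
Q_{k,f}(\bm\pi,\bm y)=\sum_{i\ne j}\pi_i\binom{\pi_i-1}{k}\pi_j\,f(|y_i-y_j|).
\]
Write $(x)_r=x(x-1)\cdots(x-r+1)$. Given $N>m$, put $\rho_k=(m)_{k+2}/(N)_{k+2}$ for $k\le m-2$, and $\rho_k=0$ for larger $k$. Then
\begin{equation}\label{eq:rho}
\rho_0>\rho_1>\dots>\rho_{m-2}>0=\rho_{m-1}=\rho_m=\cdots.
\end{equation}

\begin{lemma}\label{lem:newton}
Let $P$ be induced by $\theta$, and let $f_k(d)=\sum_{j=0}^k(-1)^{k-j}\binom kj\theta(j+1,d)$. On societies of size $N>m$, we have $E_mQ_{k,f}=\rho_kQ_{k,f}$ for every $f$, and
\[
P=\sum_{k\ge0}Q_{k,f_k},\qquad E_mP=\sum_{k\ge0}\rho_k\,Q_{k,f_k}.
\]
\end{lemma}

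\begin{proof}
The quantity $Q_{k,f}$ is a sum over all choices of an individual, a set of $k$ other members of her group, and an outsider. Each choice is weighted by $f$ of the distance to the outsider. It involves $k+2$ distinct people, all of whom are sampled with probability $\rho_k$. This proves the first claim. The others follow from Newton's formula
\begin{equation}\label{eq:newton}
\theta(\pi,d)=\sum_{k=0}^{\pi-1}\binom{\pi-1}{k}f_k(d),
\end{equation}
and only finitely many terms are nonzero on a given society.
\end{proof}

The functions $f_k$ are continuous and vanish at $0$, but they may take negative values.

\begin{theorem}\label{thm:S}
The index induced by an antagonism function $\theta$ satisfies Condition S at $m$ if and only if there are an integer $k$ with $0\le k\le m-2$ and an alienation function $f$ such that
\[
\theta(\pi,d)=\binom{\pi-1}{k}f(d)\qquad\text{for all }\pi\text{ and }d.
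\]
\end{theorem}

\begin{proof}
If $\theta$ has this form, then $E_mP=\rho_kP$ with $\rho_k>0$, and Condition S holds at $m$.

For the converse, let $k$ be the smallest index with $f_k\not\equiv0$. By \eqref{eq:newton}, $f_k=\theta(k+1,\cdot)$, so $f_k$ is non-negative and non-decreasing. Fix $d$ with $f_k(d)>0$. If $k>m-2$, then $E_mP\equiv0$. This contradicts Condition S, because for large $N$ the society $((k+1,N-k-1),(0,d))$ is more polarized than a unanimous one. Hence $k\le m-2$.

Suppose that some later $f_l$ is not identically zero. Take the smallest such $l>k$, and $d'>0$ with $f_l(d')\ne0$. For a large integer $s$, we build two societies of size $N=2s(k+1)>\max\{m,l+1\}$.

The society $B$ has $2s$ groups of size $k+1$, half of them in $[-1,0]$ and half in $[d,d+1]$. Thus
\[
P(B)\ge\tfrac12N^2f_k(d).
\]
Only the component $Q_{k,f_k}$ is present in $B$ and its stretchings, so
\begin{equation}\label{eq:B}
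E_mP(B^t)=\rho_kP(B^t)\qquad(t>0).
\end{equation}

The society $A$ has a group of size $l+1$ at $0$, and $N-l-1$ isolated individuals at distinct points of $(d',d'+\epsilon)$. As $\epsilon\to0$,
\begin{align*}
P(A)&\longrightarrow(l+1)(N-l-1)\bigl(\theta(l+1,d')+\theta(1,d')\bigr),\\
Q_{l,f_l}(A)&\longrightarrow(l+1)(N-l-1)f_l(d')\ne0.
\end{align*}
The first limit is at most linear in $N$. We can therefore fix $s$ large, and then $\epsilon$ small, so that $P(A)<P(B)$ and $Q_{l,f_l}(A)\ne0$.

Only the components $k$ and $l$ can be present in $A$. Lemma~\ref{lem:newton} and \eqref{eq:rho} give
\[
u:=\frac{E_mP(A)}{\rho_k}=P(A)-\Bigl(1-\frac{\rho_l}{\rho_k}\Bigr)Q_{l,f_l}(A)\ne P(A).
\]
Since $u\ge0$ and $0\le P(A)<P(B)$, some $v\in(0,P(B))$ lies strictly between $u$ and $P(A)$. By continuity, $P(B^t)=v$ for some $t\in(0,1)$. By \eqref{eq:B}, the numbers
\[
P(A)-P(B^t)=P(A)-v\qquad\text{and}\qquad E_mP(A)-E_mP(B^t)=\rho_k(u-v)
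\]
have opposite signs, which contradicts Condition S.

So $f=f_k$ is the only nonzero coefficient in \eqref{eq:newton}. It is positive on $(0,\infty)$ by the second requirement of Definition~\ref{def:theta}.
\end{proof}

\begin{remark}
The reversal is strict, and its construction only needs $N$ large and $k+2\le m<N$. In particular, we obtain the same family if we ask that rankings of all sufficiently large societies survive, on average, the removal of one random individual.
\end{remark}

\section{What Axioms 1--3 Add to Condition S}\label{sec:axioms}

We now impose the axioms of ER, as formulated for indivisible individuals in \cite{CR}. All group sizes in this section are positive integers.

\subsection{On Axiom 1}

The first axiom says that polarization rises when two small neighboring groups unite against a larger one.

\begin{axiom}\label{ax1}
For all $p>1$ and $x>0$ there are $\epsilon>0$ and an integer $q_0$, with $0<q_0<p$, such that
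\[
P\bigl((p,q,q),(0,a,b)\bigr)<P\bigl((p,2q),(0,\tfrac{a+b}2)\bigr)
\]
whenever $q\le q_0$ and $x-\epsilon<a<b<x+\epsilon$.
\end{axiom}

The axiom always covers $q=1$, the union of two isolated individuals. CR show that it fails when there is no identification, using $p=2$ \cite[Proposition 3.1]{CR}. In Section~\ref{sec:general} we need this for large $p$, so we prove a variant.

\begin{lemma}\label{lem:gini}
Let $p>0$, and let $f:\R_+\to\R_+$ be continuous and non-decreasing with $f(0)=0$. It is impossible for every $x>0$ to have a neighborhood in which all $a<b$ satisfy
\begin{equation}\label{eq:gini}
f(b-a)<p\Bigl(2f\bigl(\tfrac{a+b}2\bigr)-f(a)-f(b)\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Otherwise $f$ is locally strictly midpoint concave on $(0,\infty)$. Being continuous, it is concave on $\R_+$. Strictness and monotonicity give $f(1)>0$, and concavity gives $f(u)\ge uf(1)$ on $[0,1]$. Choose $x>0$ at which $f$ is differentiable, and put $a=x-u$, $b=x+u$. As $u\downarrow0$, the right side of \eqref{eq:gini} is $o(u)$, while the left side is at least $2uf(1)$.
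\end{proof}

\begin{proposition}\label{prop:ax1}
Let $f$ be an alienation function. The index $Q_{k,f}$ satisfies Axiom~\ref{ax1} if and only if $k=1$.
\end{proposition}

\begin{proof}
For $k=0$ and $q=1$, the inequality in the axiom is \eqref{eq:gini}, so Lemma~\ref{lem:gini} excludes this case. For $k\ge2$, take $p=2$ and $q=1$. No group has more than two members before or after the union, so both sides are zero.

For $k=1$ we have
\begin{equation}\label{eq:Q1}
Q_{1,f}(\bm\pi,\bm y)=\sum_{i<j}\pi_i\pi_j(\pi_i+\pi_j-2)f(|y_i-y_j|).
\end{equation}
As $(a,b)\to(x,x)$, the gain from the union tends to
\[
2pq(p+2q-2)f(x)-2pq(p+q-2)f(x)=2pq^2f(x)>0.
\]
A single $\epsilon$ thus serves for the finitely many $q<p$.
\end{proof}

\subsection{On Axiom 2}

The second axiom moves an intermediate group toward the nearer and smaller of two extremes.

\begin{axiom}\label{ax2}
For all $p,q,r$ with $p>r$, all $x,y$ with $0<y/2<x<y$, and all $\Delta\in(0,y-x)$,
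\[
P\bigl((p,q,r),(0,x,y)\bigr)<P\bigl((p,q,r),(0,x+\Delta,y)\bigr).
\]
\end{axiom}

It has the same effect as under Condition H, and our argument follows \cite[Proposition 3.2]{CR}.

\begin{proposition}\label{prop:ax2}
Let $f$ be an alienation function. The index $Q_{1,f}$ satisfies Axiom~\ref{ax2} if and only if $f$ is convex.
\end{proposition}

\begin{proof}
Put $w(s)=qs(s+q-2)$, so that $w(p)>w(r)\ge0$. By \eqref{eq:Q1}, the move changes the index by
\[
w(p)\bigl(f(x+\Delta)-f(x)\bigr)-w(r)\bigl(f(y-x)-f(y-x-\Delta)\bigr).
\]
A convex alienation function is strictly increasing, and for such a function the first increment is at least the second. The change is then positive.

Conversely, assume the axiom and fix $0<\Delta<x$. For $y\in(x+\Delta,2x)$, take $p=r+1$, divide by $w(p)$ and let $r\to\infty$. Then let $y\uparrow2x$. We obtain $f(x+\Delta)-f(x)\ge f(x)-f(x-\Delta)$. A continuous function with this property is convex.
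\end{proof}

\subsection{On Axiom 3}

The third axiom sends members of a central group to two equal extremes.

\begin{axiom}\label{ax3}
For all $p,q$, all $d>0$ and all integers $\Delta$ with $0<\Delta<q/2$,
\[
P\bigl((p,q,p),(0,d,2d)\bigr)<P\bigl((p+\Delta,q-2\Delta,p+\Delta),(0,d,2d)\bigr).
\]
\end{axiom}

\begin{proposition}\label{prop:ax3}
Let $f$ be an alienation function. The index $Q_{1,f}$ satisfies Axiom~\ref{ax3} if and only if $f(2d)>f(d)$ for every $d>0$.
\end{proposition}

\begin{proof}
By iteration, it is enough to consider $\Delta=1$ and $q\ge3$. The initial value is $2pq(p+q-2)f(d)+2p^2(p-1)f(2d)$. Replacing $(p,q)$ by $(p+1,q-2)$ and subtracting, we find that the index changes by
\[
2p(3p+1)\bigl(f(2d)-f(d)\bigr)+2(q-p-2)(q-p-3)f(d).
\]
The last term is non-negative, since it contains a product of consecutive integers. It vanishes when $q=p+2$. These two facts give the two implications.
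\end{proof}

Convex alienation functions are strictly increasing, so Theorem~\ref{thm:S} and the three propositions combine as follows.

\begin{theorem}\label{thm:main}
The index induced by an antagonism function $\theta$ satisfies Condition S and Axiom~\ref{ax1} if and only if
\[
\theta(\pi,d)=(\pi-1)f(d)
\]
for an alienation function $f$. It then satisfies Condition S at every $m\ge3$. It satisfies Axiom~\ref{ax2} as well if and only if $f$ is convex, and in that case it also satisfies Axiom~\ref{ax3}.
\end{theorem}

In particular, Condition S and Axiom~\ref{ax1} force $\theta(1,\cdot)\equiv0$. An isolated individual can be the target of antagonism, but she generates none.

\section{Indices of Arbitrary Form that Satisfy Conditions H and S}\label{sec:general}

The families $\pi^\alpha f(d)$ and $\binom{\pi-1}kf(d)$ meet only at $\alpha=k=0$. One might hope to reconcile the two conditions by giving up sums of antagonisms. We show that, under the following assumptions, this does not help.

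\begin{definition}
An index $P$ is \emph{regular} if $t\mapsto P(A^t)$ is continuous and non-decreasing on $[0,\infty)$ for every $A$, and there are arbitrarily large societies with $P>0$. It is \emph{translation invariant} if it is unchanged when a constant is added to every characteristic.
\end{definition}

Every index induced by an antagonism function has both properties. Regularity does not require continuity when two groups merge in the presence of a third.

\begin{definition}
An index $M$ is \emph{multilinear of order $r\ge2$} if
\[
M(\bm\pi,\bm y)=\sum_{i_1<\dots<i_r}\pi_{i_1}\cdots\pi_{i_r}\,\kappa(\{y_{i_1},\dots,y_{i_r}\})
\]
for a non-negative function $\kappa\not\equiv0$ on the $r$-element subsets of $\R$.
\end{definition}

Such an index gives a score to each set of $r$ individuals with distinct characteristics. The score ignores the sizes of their groups. The Gini mean difference is an example of order two, up to normalization.

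\begin{theorem}\label{thm:HS}
Let $P$ be a regular index that satisfies Condition H, and Condition S at $m$. Then there is a multilinear index $M$, of some order $r\le m$, such that
\[
P(A)\ge P(B)\iff M(A)\ge M(B)\qquad\text{whenever }|A|=|B|>m.
\]
Conversely, every multilinear index of order $r\le m$ satisfies Condition H, and Condition S at $m$.
\end{theorem}

\begin{proof}
The converse follows from $M(\lambda A)=\lambda^rM(A)$ and $E_mM=\frac{(m)_r}{(N)_r}M$. The second identity is proved as in Lemma~\ref{lem:newton}.

For the main assertion, define
\[
F(\bm\pi,\bm y)=\sum_{|\bm c|=m}P(\bm c,\bm y)\prod_i\binom{\pi_i}{c_i}.
\]
This is a polynomial in $\bm\pi$, so it also makes sense for real $\bm\pi$. By \eqref{eq:E} and Condition S, the functions $F$ and $P$ rank societies of any common size $N>m$ in the same way. Regularity then implies that $P$ is positive on some society of size $m$. Let $r$ be the smallest number of groups in such a society, so that $2\le r\le m$.

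For $c\ge1$, the polynomial $\binom xc$ has lowest term $(-1)^{c-1}x/c$ and highest term $x^c/c!$. Splitting $F$ into homogeneous parts therefore gives
\[
F(\lambda\bm\pi,\bm y)=\sum_{j=r}^m\lambda^jF_j(\bm\pi,\bm y),\qquad
F_m(\bm\pi,\bm y)=\sum_{|\bm c|=m}P(\bm c,\bm y)\prod_i\frac{\pi_i^{c_i}}{c_i!}.
\]
It also gives $F_r=(-1)^{m-r}M$, where $M$ is the multilinear index with
\begin{equation}\label{eq:kappa}
\kappa(\{z_1,\dots,z_r\})=\sum_{\bm c\in\N_{++}^r,\ |\bm c|=m}\frac{P(\bm c,\bm z)}{c_1\cdots c_r}.
\end{equation}
For a society $A$, both $F(A^t)$ and $M(A^t)$ are continuous and non-decreasing in $t$, and both vanish at $t=0$. We show in four steps that $F$ and $M$ induce the same ranking.

\smallskip
\emph{Step 1. If $|A|=|B|>m$ and $F(A)=F(B)$, then $F_j(A)=F_j(B)$ for all $j$.}
Condition S gives $P(A)=P(B)$. Condition H, applied in both directions, gives $P(\lambda A)=P(\lambda B)$. Hence $F(\lambda A)=F(\lambda B)$ for every $\lambda\in\N_{++}$, and these polynomials in $\lambda$ have the same coefficients.

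\smallskip
\emph{Step 2. If $|A|=|B|>m$ and $F(B)\le F(A)$, there is $t\in[0,1]$ with $F_j(B)=F_j(A^t)$ for all $j$. Consequently $M(B)\le M(A)$.}
By continuity, $F(B)=F(A^t)$ for some $t\in[0,1]$. Step 1 gives the first claim, and then $M(B)=M(A^t)\le M(A)$.

\smallskip
\emph{Step 3. If $|C|>m$ and $F(C)>0$, then $M(C)>0$.}
Some sample from $C$ has $P>0$, so $F_m(C)>0$ and $F(\lambda C)$ grows like $\lambda^m$. Choose $r$ points on which $\kappa$ is positive. Let $D_\lambda$ be the society of size $\lambda|C|$ that has one individual at each of the first $r-1$ points and everyone else at the last. Unanimous samples have $P=0$, so $F(D_\lambda)=O(\lambda^{m-1})$. For large $\lambda$, Step 2 gives $\lambda^rM(C)\ge M(D_\lambda)>0$.

\smallskip
\emph{Step 4. If $|A|=|B|=N>m$ and $F(B)<F(A)$, then $M(B)<M(A)$.}
Otherwise $M(A)=M(B)=:\mu$. Let $J$ be the open interval $(F(B),F(A))$. By Step 2,
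\begin{equation}\label{eq:flat}
M(D)=\mu\quad\text{for every society $D$ of size $N$ with }F(D)\in J.
\end{equation}
Among the societies $A^t$, choose one, $C=(\bm\pi,\bm z)$, with $F(C)\in J$. Step 3 shows that $\mu=M(C)>0$. We may thus number the groups of $C$ so that $\kappa(\{z_1,\dots,z_r\})>0$.

Let $\bm\pi(u)=(\pi_1+u,\pi_2-u,\pi_3,\dots,\pi_n)$. The function $u\mapsto M(\bm\pi(u),\bm z)$ is a quadratic with negative leading coefficient. Hence there is a small rational $u$, of one sign or the other, such that $\bm\pi(u)$ has positive entries and
\[
M(\bm\pi(u),\bm z)<\mu,\qquad F(\bm\pi(u),\bm z)\in J.
\]
Choose $\lambda\in\N_{++}$ with $\lambda u$ an integer. The society $C'=(\lambda\bm\pi(u),\bm z)$ has size $\lambda N$, and $M(C')<M(\lambda C)$. By Step 2, $F(C')<F(\lambda C)$. By Step 2 again, there is $t$ with $F_j(C')=F_j(\lambda C^t)$ for every $j$. Dividing by $\lambda^j$, we get
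\[
F_j(\bm\pi(u),\bm z)=F_j(C^t)\qquad(r\le j\le m).
\]
So $C^t$ is a society of size $N$ with $F(C^t)\in J$ and $M(C^t)<\mu$. This contradicts \eqref{eq:flat}.

\smallskip
Steps 2 and 4 prove the theorem.
\end{proof}

\begin{corollary}\label{cor:impossible}
No regular, translation invariant index satisfies Condition H, Condition S and Axiom~\ref{ax1}.
\end{corollary}

\begin{proof}
Suppose that $P$ does, and take $m$, $r$ and $M$ as in Theorem~\ref{thm:HS}. Apply Axiom~\ref{ax1} with a fixed $p>m$ and $q=1$. The same strict inequality must hold for $M$. If $r\ge3$ this is impossible, since $M$ vanishes on societies with two groups.

If $r=2$, then \eqref{eq:kappa} and translation invariance give $\kappa(\{a,b\})=f(|a-b|)$. By regularity, $f$ is continuous and non-decreasing on $\R_+$ once we set $f(0)=0$. The inequality for $M$ is now \eqref{eq:gini}, which contradicts Lemma~\ref{lem:gini}.
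\end{proof}

\begin{remark}
Any two of the three requirements are compatible. The antagonism function $\pi d$ fails only Condition S, the function $(\pi-1)d$ fails only Condition H, and the function $d$ fails only Axiom~\ref{ax1}.
\end{remark}

\section{Indices that Can Be Recovered from Other Statistics}\label{sec:survey}

A researcher who keeps Condition H may try to correct the index before applying it to a sample. We allow any correction, including one that uses the size of the population.

\begin{definition}
An index $P$ is \emph{surveyable with $m$ respondents} if for every $N>m$ there is a statistic $h$ of $m$ respondents such that, on societies of size $N$,
\[
P(A)>P(B)\implies E_mh(A)>E_mh(B).
\]
\end{definition}

The obstruction comes from lists of group sizes that small samples cannot tell apart. Call two nonzero lists $\bm a,\bm b\in\N^n$ \emph{matched} if
\[
\sum_ia_i^s=\sum_ib_i^s\qquad(s=1,\dots,m-1).
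\]
In particular they have the same total, which we call $T$. Fix an antagonism function $\theta$, a distance $d>0$ and an integer $w\ge m$. Put $\psi(\pi)=\pi\theta(\pi,d)$, with $\psi(0)=0$, and define
\[
\Psi(\bm a)=\sum_i\psi(a_i),\qquad
X(\bm a,\bm b)=(T+w)\Psi(\bm a)+T\Psi(\bm b)+wT\psi(1).
\]
The number $X(\bm a,\bm b)$ is the limiting polarization of two tight clusters at distance $d$. One contains groups of sizes $\bm a$. The other contains groups of sizes $\bm b$ and $w$ additional isolated individuals.

\begin{lemma}\label{lem:matched}
Let $P$ be induced by $\theta$, and let $\bm a,\bm b$ be matched. For every statistic $h$ of $m$ respondents and every $\eta>0$, there are societies $A,B$ of size $N=2T+w$ such that
\[
E_mh(A)\le E_mh(B),\qquad|P(A)-X(\bm a,\bm b)|<\eta,\qquad|P(B)-X(\bm b,\bm a)|<\eta.
\]
\end{lemma}

\begin{proof}
Fix $n+w$ distinct points within $\epsilon$ of $0$ (the left side), and $n+w$ within $\epsilon$ of $d$ (the right side). On each side, call $n$ of the points \emph{main} and the others \emph{spare}.

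Let $\mathcal L(\bm a,\bm b)$ be the following family of societies. The main left points carry a rearrangement of $\bm a$, the main right points carry a rearrangement of $\bm b$, and each spare left point carries one individual. Define $\mathcal R(\bm a,\bm b)$ in the same way, using the spare right points instead. For small $\epsilon$, the index is within $\eta$ of $X(\bm a,\bm b)$ on $\mathcal R(\bm a,\bm b)$ and $\mathcal L(\bm b,\bm a)$. It is within $\eta$ of $X(\bm b,\bm a)$ on $\mathcal R(\bm b,\bm a)$ and $\mathcal L(\bm a,\bm b)$.

Let $e_L(\bm a,\bm b)$ and $e_R(\bm a,\bm b)$ be the averages of $E_mh$ over the two families, with the rearrangements given by independent uniform permutations. Consider a sample with counts $\bm c$ on the main left points, counts $\bm c'$ on the main right points, and a given set of spare individuals. Its averaged probability is
\[
\binom Nm^{-1}\sigma_{\bm c}(\bm a)\,\sigma_{\bm c'}(\bm b),\qquad\text{where}\quad
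\sigma_{\bm c}(\bm a)=\frac1{n!}\sum_{\tau}\prod_i\binom{a_{\tau(i)}}{c_i}
\]
and $\tau$ runs over the permutations of $\{1,\dots,n\}$. The function $\sigma_{\bm c}$ is a symmetric polynomial of degree at most $|\bm c|$. By Newton's identities, it is a polynomial in the first $|\bm c|$ power sums. Hence $\sigma_{\bm c}(\bm a)=\sigma_{\bm c}(\bm b)$ whenever $|\bm c|\le m-1$.

A sample that contains a spare individual has $|\bm c|,|\bm c'|\le m-1$, so exchanging $\bm a$ and $\bm b$ does not change its averaged probability. The contribution of every other sample is the same whichever side holds the spare individuals. Therefore
\[
e_L(\bm a,\bm b)-e_L(\bm b,\bm a)=e_R(\bm a,\bm b)-e_R(\bm b,\bm a)=:\delta.
\]
If $\delta\le0$, some $A\in\mathcal R(\bm a,\bm b)$ and $B\in\mathcal R(\bm b,\bm a)$ satisfy $E_mh(A)\le E_mh(B)$. If $\delta>0$, the same is true of some $A\in\mathcal L(\bm b,\bm a)$ and $B\in\mathcal L(\bm a,\bm b)$.
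\end{proof}

\begin{theorem}\label{thm:survey}
The index induced by an antagonism function $\theta$ is surveyable with $m$ respondents if and only if, for every $d$, the function $\theta(\cdot,d)$ is a polynomial of degree at most $m-2$.
\end{theorem}

\begin{proof}
If $\theta$ has this form, then $f_k\equiv0$ for $k>m-2$. By Lemma~\ref{lem:newton}, the statistic $h=\sum_{k=0}^{m-2}\rho_k^{-1}Q_{k,f_k}$ satisfies $E_mh=P$ on societies of size $N$.

Conversely, suppose that $P$ is surveyable and fix $d>0$. We have
\[
X(\bm a,\bm b)-X(\bm b,\bm a)=w\bigl(\Psi(\bm a)-\Psi(\bm b)\bigr),
\]
so Lemma~\ref{lem:matched} excludes $\Psi(\bm a)>\Psi(\bm b)$ for matched lists. By symmetry, $\Psi(\bm a)=\Psi(\bm b)$.

Given $\nu\in\N$, let $\bm a$ contain $\binom mj$ copies of $\nu+j$ for each even $j\in\{0,\dots,m\}$. Define $\bm b$ likewise with odd $j$. Both lists have length $2^{m-1}$. They are matched, because an $m$th difference annihilates polynomials of lower degree. Thus
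\[
\sum_{j=0}^m(-1)^j\binom mj\psi(\nu+j)=0\qquad\text{for every }\nu\in\N.
\]
It follows that $\psi$ agrees on $\N$ with a polynomial of degree at most $m-1$. Since $\psi(0)=0$, the quotient $\theta(\pi,d)=\psi(\pi)/\pi$ is a polynomial of degree at most $m-2$.
\end{proof}

This leaves open whether a statistic could err only on nearly tied societies. For the indices of CR it cannot. As in \cite{RRSS}, we use group sizes in geometric progression.

\begin{theorem}\label{thm:ratio}
Let $P$ be induced by $\pi^\alpha f(d)$, where $f$ is an alienation function, $\alpha>0$ and $\alpha\notin\{1,\dots,m-2\}$. For every $K>1$ there is $N_0$ with the following property. For every $N\ge N_0$ and every statistic $h$ of $m$ respondents, there are societies $A,B$ of size $N$ such that
\[
P(A)>K\,P(B)>0\qquad\text{and}\qquad E_mh(A)\le E_mh(B).
\]
\end{theorem}

\begin{proof}
Take $d=1$. For an integer $L\ge2$, write
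\[
\prod_{j=1}^{m-1}(z-L^j)=\sum_{i=0}^{m-1}\gamma_iz^i.
\]
The $\gamma_i$ are nonzero integers of alternating sign. Put $|\gamma_i|$ copies of $L^i$ into $\bm a$ if $\gamma_i>0$, and into $\bm b$ otherwise. Pad the shorter list with zeros. For every real $s>0$,
\[
\sum_ia_i^s-\sum_ib_i^s=\prod_{j=1}^{m-1}(L^s-L^j),\qquad
\sum_ia_i^s+\sum_ib_i^s=\prod_{j=1}^{m-1}(L^s+L^j).
\]
The first identity shows that the lists are matched. Since $1+\alpha\notin\{1,\dots,m-1\}$, the choice $s=1+\alpha$ gives
\[
\frac{|\Psi(\bm a)-\Psi(\bm b)|}{\Psi(\bm a)+\Psi(\bm b)}
=\prod_{j=1}^{m-1}\frac{|L^{1+\alpha}-L^j|}{L^{1+\alpha}+L^j}\longrightarrow1\qquad(L\to\infty).
\]
Fix $L$ so large that, after exchanging the two names if necessary, $\Psi(\bm a)>2K\Psi(\bm b)$. We have $0<T\psi(1)\le\Psi(\bm b)$, and so
\[
\lim_{w\to\infty}\frac{X(\bm a,\bm b)}{X(\bm b,\bm a)}
=\frac{\Psi(\bm a)+T\psi(1)}{\Psi(\bm b)+T\psi(1)}
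\ge\frac{\Psi(\bm a)}{2\Psi(\bm b)}>K.
\]
For all large $N$, Lemma~\ref{lem:matched} with $w=N-2T$ and small $\eta$ gives the result.
\end{proof}

\begin{corollary}
Let $f$ be an alienation function and $0<\alpha<2$. The index induced by $\pi^\alpha f(d)$ is surveyable with some fixed number of respondents if and only if $\alpha=1$. In that case three respondents are necessary and sufficient.
\end{corollary}

\begin{remark}
These statements concern expectations for a fixed sample size. The societies in Theorem~\ref{thm:ratio} depend on $m$ and contain many small groups. Nothing here prevents consistent estimation, as $m$ grows, of the normalized index of a given distribution.
\end{remark}

\section{Comparing the Indices on Samples}\label{sec:examples}

Even for $\alpha=1$, the uncorrected ER index can reverse rankings. In this section $P$ is induced by $\pi d$, and $Q$ is induced by $(\pi-1)d$.

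\begin{example}
Let $A=((2,2),(0,3))$ and $B=((1,1,1,1),(0,2,4,6))$, and sample three of the four individuals. The values are as follows.
\[
\begin{array}{c|cc|cc}
 & P & E_3P & Q & E_3Q\\\hline
A & 48 & 18 & 24 & 6\\
B & 40 & 20 & 0 & 0
\end{array}
\]
Both indices regard the two pairs as more polarized than the four scattered individuals. After one individual is removed at random, only $Q$ still does so on average.
\end{example}

\begin{example}
The effect is not confined to tiny samples. For population shares $x_i$, put
\[
G=\sum_{i,j}x_ix_j|y_i-y_j|,\qquad R=\sum_{i,j}x_i^2x_j|y_i-y_j|.
\]
Then $P=N^3R$. If $N\to\infty$ with the shares fixed, Lemma~\ref{lem:newton} gives
\[
E_mP\longrightarrow m(m-1)\bigl(G+(m-2)R\bigr),\qquad E_mQ\longrightarrow m(m-1)(m-2)R.
\]
Sampling thus mixes the Gini mean difference into the ER index.

Let $A$ consist of two equal groups at distance $2$, so that $G=1$ and $R=0.5$. Let $B$ be uniform on $\{1,\dots,100\}$, so that $G=33.33$ and $R=0.3333$. According to ER, $A$ is about fifty percent more polarized. Yet, in large populations, $E_mP$ is greater for $B$ at every $m\le195$. The expectation of $Q$ puts $A$ first at every $m\ge3$.
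\end{example}

In applications, the natural normalization of the index in Theorem~\ref{thm:main} is
\[
\overline Q_f(\bm\pi,\bm y)=\frac1{N(N-1)(N-2)}\sum_{i\ne j}\pi_i(\pi_i-1)\pi_j\,f(|y_i-y_j|),\qquad N\ge3.
\]
This is the correction that Simpson \cite{Simpson} used for diversity, applied to triples. It satisfies $E_m\overline Q_f=\overline Q_f$ for $m\ge3$, so surveys of different sizes can be compared directly. Moreover, $\overline Q_f(\lambda A)$ tends to $\sum_{i,j}x_i^2x_jf(|y_i-y_j|)$ as $\lambda\to\infty$. The normalized CR index with $\alpha=1$ is therefore recovered in the limit of cloning.

\section{Concluding Remarks}

With indivisible individuals, independence of population size can refer to cloning or to sampling. For sums of antagonisms, CR showed that the first leads to powers, and we have shown that the second leads to binomial coefficients. No regular, translation invariant index can have both invariances and satisfy Axiom~\ref{ax1}. Either choice nevertheless points to linear identification. Condition S and Axiom~\ref{ax1} give $\pi-1$, while $\pi$ is the only power in the range of ER that is surveyable with a fixed number of respondents.

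Our necessity proofs use the freedom to place groups anywhere on the real line. It remains to determine which indices satisfy Condition S when answers are confined to a fixed finite scale. It would also be useful to know what survives under cluster sampling, where members of the same group tend to be drawn together.

\begin{thebibliography}{99}

\bibitem{AOST} J. Acharya, A. Orlitsky, A. T. Suresh and H. Tyagi, Estimating R\'enyi entropy of discrete distributions, \emph{IEEE Transactions on Information Theory} 63 (2017), 38--56. arXiv:1408.1000.

\bibitem{CR} J. A. Crespo and A. Ravent\'os-Pujol, Revisiting the measurement of polarization, arXiv:2511.18944 (2025).

\bibitem{DER} J.-Y. Duclos, J. Esteban and D. Ray, Polarization: concepts, measurement, estimation, \emph{Econometrica} 72 (2004), 1737--1772.

\bibitem{ER} J. Esteban and D. Ray, On the measurement of polarization, \emph{Econometrica} 62 (1994), 819--851.

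\bibitem{Geng} D. Geng, Identifying the unique polarization index: a mean-preserving axiomatic approach, \emph{Journal of Public Economic Theory} 14 (2012).

\bibitem{Halmos} P. R. Halmos, The theory of unbiased estimation, \emph{Annals of Mathematical Statistics} 17 (1946), 34--43.

\bibitem{Hoeffding} W. Hoeffding, A class of statistics with asymptotically normal distribution, \emph{Annals of Mathematical Statistics} 19 (1948), 293--325.

\bibitem{HO} K. Huremovi\'c and A. Ozkes, Polarization in networks: identification-alienation framework, \emph{Journal of Mathematical Economics} 102 (2022). arXiv:2007.07061.

\bibitem{KNS} Y. Kawada, Y. Nakamura and K. Sunada, A characterization of the Esteban--Ray polarization measures, \emph{Economics Letters} 169 (2018), 35--37.

\bibitem{MRQ} J. G. Montalvo and M. Reynal-Querol, Discrete polarisation with an application to the determinants of genocides, \emph{Economic Journal} 118 (2008), 1835--1865.

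\bibitem{RRSS} S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith, Strong lower bounds for approximating distribution support size and the distinct elements problem, \emph{SIAM Journal on Computing} 39 (2009), 813--842.

\bibitem{Rossi} P. Rossi, Invariant expectation values in the sampling of discrete frequency distributions, arXiv:1305.0397 (2013).

\bibitem{Simpson} E. H. Simpson, Measurement of diversity, \emph{Nature} 163 (1949), 688.

\end{thebibliography}

\end{document}
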